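\documentclass{article}
\usepackage{amsmath,amssymb,latexsym}

\newtheorem{fact}{Fact}[section]
\newtheorem{proposition}[fact]{Proposition}
\newtheorem{theorem}[fact]{Theorem}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\renewcommand{\labelenumi}{(\arabic{enumi})}
\newcommand{\tr}[3]{\langle #1\mid #2\mid #3\rangle}
\newcommand{\Ind}{\mathrm{Ind}}
\newcommand{\card}{\mathrm{card}}

\title{Set independence has no finite characterization by rules:\\
a short proof with four values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof that independence in function sets, as a
ternary relation, is not characterized by finitely many universally quantified
rules, Horn or not. One explicit function set replaces the product of
counterexamples used by Gabbay and Schlechta. The proof works for every fixed
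codomain with at least four elements.
\end{abstract}

\section{Introduction}

\subsection{Independence}

In a set of functions, $X$ and $Z$ are independent given $Y$ if, whenever two
functions agree on $Y$, the $X$-part of one can be joined to the $Z$-part of the
other. D.~Gabbay and K.~Schlechta studied this relation in connection with
non-monotonic logic. The main result of \cite{GS11} is that it has no finite
characterization.

In database theory, the relation is called embedded multivalued dependency.
There, the absence of a finite complete system of inference rules goes back to
D.~S.~Parker and K.~Parsaye-Ghomi, see \cite{PP80}, and to Y.~Sagiv and
S.~Walecka, see \cite{SW82}. M.~Studen\'y proved the probabilistic analogue, see
\cite{Stu92}.

The proofs in \cite{SW82} and \cite{GS11} have the same plan. A long loop of
independence statements has an additional consequence, but the loop with one link
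removed has no new consequences at all. The first half is easy. For the second
half, Sagiv and Walecka use a completeness theorem, which describes all
consequences of a set of statements sharing one outer set (we rely here on the
account in \cite{WW94}, Section~4). Gabbay and Schlechta classify the unwanted
statements, refute them by six kinds of function sets, and combine these by a
product lemma.

We keep the plan and the loop, and give a new proof of the second half. We write
down a model of the broken loop, defined by two conditions, and read off its whole
independence relation in three short cases. This needs neither a completeness
theorem nor a product, and no result is quoted without proof.

\subsection{Overview}

After the definitions, Section~\ref{loop} recalls the loop rule.
Section~\ref{main} contains the construction and the theorem.
Section~\ref{comments} traces the ingredients and comments on two-valued functions.

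\subsection{Basic definitions}

\begin{definition}\rm
Let $\Sigma$ be a non-empty set of functions from a domain $I$ to a codomain $K$.
\begin{enumerate}
\item A \emph{triple} $\tr XYZ$ consists of pairwise disjoint subsets of $I$. Its
\emph{support} is $X\cup Y\cup Z$. It is \emph{trivial} iff $X$ or $Z$ is empty.
We omit the braces around singletons.
\item $\tr XYZ$ \emph{holds} in $\Sigma$ iff any $f,g\in\Sigma$ which agree on $Y$
have a \emph{combination} in $\Sigma$, i.e., a function which agrees with $f$ on
$X\cup Y$ and with $g$ on $Y\cup Z$.
\item $\Ind(\Sigma)$ is the set of triples which hold in $\Sigma$.
\end{enumerate}
\end{definition}

Trivial triples always hold, and $\tr XYZ$ holds iff its \emph{mirror image}
$\tr ZYX$ does.

\begin{definition}\label{cond}\rm
A \emph{$k$-condition} on a set $R$ of triples over $I$ is a Boolean combination
of statements $t_1\in R,\ldots,t_k\in R$, where $t_1,\ldots,t_k$ are given
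triples, not necessarily distinct.
\end{definition}

By a \emph{finite characterization} we mean a finite list of universally
quantified rules, each a Boolean combination of triples, which is satisfied by
exactly the relations $\Ind(\Sigma)$. The rules may use any operations on sets,
and any side conditions not involving the relation. If each rule mentions at most
$k$ triples, all instances are $k$-conditions. This bound is the property of
finite characterizations used in \cite{GS11}, Section~3.5.1, and we will exclude
arbitrary sets of $k$-conditions.

\section{The loop rule}\label{loop}

The following rule is in \cite{SW82}, and is called (Loop1) in \cite{GS11}, whose
argument we repeat.

\begin{fact}\label{loopfact}\rm
Let $n\geq3$, let $a,b_1,\ldots,b_n\in I$ be distinct, and put $b_{n+1}:=b_1$. If
$\tr a{b_i}{b_{i+1}}$ holds in $\Sigma$ for $1\leq i\leq n$, then so does
$\tr a{b_1}{b_n}$.
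\end{fact}

\subparagraph{Proof}
Let $f,g\in\Sigma$ agree at $b_1$. Start with $h_0:=f$. For $i=1,\ldots,n$, the
$i$-th triple, applied to $h_{i-1}$ and $g$, gives $h_i\in\Sigma$ which agrees
with $f$ at $a$, and with $g$ at $b_i$ and $b_{i+1}$. Then $h_n$ is the required
combination. \hfill$\Box$

\section{No finite list of rules suffices}\label{main}

\subsection{Discussion}

Once a link of the loop is removed, its points can be put on a line so that, in
every remaining link, the middle point lies between the outer ones. So we forget
the loop, and realize an arbitrary selection of such betweenness triples.

The value 0 will detect the order. The values 3 and 4 will destroy unwanted
supports with three, respectively at least four, elements. The value 1 is a filler.

\subsection{The construction}

\begin{definition}\label{model}\rm
Let $I$ be linearly ordered, and let $P$ be any family of three-element subsets
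of $I$. Let $\Sigma_P$ be the set of all $f:I\to\{0,1,3,4\}$ such that
\begin{itemize}
\item[(A)] the zeros come first: if $x<y$ and $f(y)=0$, then $f(x)=0$;
\item[(B)] for $j=3,4$, the set $f^{-1}(j)$ has fewer than $j$ elements or
belongs to $P$.
\end{itemize}
\end{definition}

\begin{example}\rm
Take four points $a<b<c<d$ and $P=\{\{a,b,c\},\{a,c,d\}\}$, and write functions
as words.
\begin{enumerate}
\item $\tr acb$ fails: a combination of 1111 and 0011 would begin with 10.
\item $\tr abd$ fails: a combination of 3311 and 1313 would be 3 at $a,b,d$.
\item $\tr a{\{b,c\}}d$ fails: the combination of 4441 and 1444 would be 4444.
\end{enumerate}
\end{example}

The general proof needs no other kind of counterexample.

\begin{proposition}\label{exact}\rm
A non-trivial triple holds in $\Sigma_P$ iff it has the form $\tr xyz$, where
$\{x,y,z\}\in P$ and $y$ lies between $x$ and $z$.
\end{proposition}

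\subparagraph{Proof}
Let $\tr XYZ$ be non-trivial, with support $U$. Fix $x\in X$ and $z\in Z$. By
symmetry, assume $x<z$.

\medskip\noindent
\emph{Case 1: no point of $Y$ lies between $x$ and $z$.}
Let $f$ be 0 at the points $<x$, let $g$ be 0 at the points $\leq z$, and let both
be 1 elsewhere. They are in $\Sigma_P$ and agree on $Y$. A combination would be 1
at $x$ and 0 at $z$, contradicting (A). So the triple fails.

\medskip\noindent
In the remaining cases, there is $y\in Y$ with $x<y<z$.

\medskip\noindent
\emph{Case 2: $U\notin P$.}
Let $j:=\min(\card(U),4)\in\{3,4\}$, and choose a $j$-element set $D\subseteq U$
containing $x$ and $z$. No member of $P$ contains $D$, as $D=U$ or $\card(D)=4$.
Let $f$ be $j$ on $D-\{z\}$, let $g$ be $j$ on $D-\{x\}$, and let both be 1
elsewhere. They are in $\Sigma_P$ and agree on $Y$. A combination would be $j$ on
all of $D$, contradicting (B). So the triple fails.

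\medskip\noindent
\emph{Case 3: $U\in P$.}
Then the triple is $\tr xyz$. Given $f,g\in\Sigma_P$ which agree at $y$, put
\[
h(x):=f(x),\qquad h(y):=f(y)=g(y),\qquad h(z):=g(z).
\]
By (A) for $g$ and $f$, we have
$h(z)=0\Rightarrow h(y)=0\Rightarrow h(x)=0$. Give every other point the value 0
if it lies below a zero of $h$ in $U$, and 1 otherwise. Then $h$ satisfies (A).
The values 3 and 4 occur only in $U$, so each occurs at most twice or fills
$U\in P$. Thus $h\in\Sigma_P$, and the triple holds. \hfill$\Box$

\subsection{The result}

\begin{theorem}\label{thm}\rm
Let $k\geq2$ and $\card(I)\geq k+2$. Let $\Sigma$ range over all function sets
with domain $I$, or only over those into a fixed codomain with at least four
elements.
\begin{enumerate}
\item No set of $k$-conditions is satisfied by exactly the relations
$\Ind(\Sigma)$.
\item The valid inference rules with at most $k$ triples as premises, and one as
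conclusion, do not suffice to derive all valid consequences.
\end{enumerate}
In particular, there is no finite characterization which works for all finite
domains, and none for any one infinite domain.
\end{theorem}

\subparagraph{Proof}
Put $n:=k+1$, and choose $a,b_1,\ldots,b_n$ as in Fact~\ref{loopfact}. Let
$t_i:=\tr a{b_i}{b_{i+1}}$, with support $T_i$. Let $R$ consist of
$t_1,\ldots,t_n$, their mirror images, and the trivial triples. Since
$b_n\neq b_2$, we have $\tr a{b_1}{b_n}\notin R$. By Fact~\ref{loopfact}, $R$ is
not of the form $\Ind(\Sigma)$.

Let $R_i$ be $R$ without $t_i$ and its mirror image. Order $I$ linearly so that
$a<b_1<\cdots<b_n$, and take $P:=\{T_1,\ldots,T_{n-1}\}$.
Proposition~\ref{exact} gives $\Ind(\Sigma_P)=R_n$. By cyclic renumbering, every
$R_i$ is exactly the independence relation of a four-valued function set.

The $n$ supports $T_i$ are distinct. Given any $k$ triples, some $T_i$ is
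therefore the support of none of them, and $R$ and $R_i$ agree on these triples.

(1) A $k$-condition satisfied by all $\Ind(\Sigma)$ is satisfied by all $R_i$,
hence by $R$. So such conditions cannot exclude $R$.

(2) If the at most $k$ premises of a valid rule lie in $R$, they lie in some
$R_i$, and the conclusion lies in $R_i\subseteq R$. So these rules never lead from
$t_1,\ldots,t_n$ to their consequence $\tr a{b_1}{b_n}$. \hfill$\Box$

\section{Comments}\label{comments}

\begin{enumerate}
\item The exact realization of the broken loops $R_i$ is what Section~3.5 of
\cite{GS11} establishes, with a codomain that grows with the loop. Three
ingredients of our construction occur there, in separate factors of the product:
a step function along the broken loop, a forbidden constant pattern on three
points, and the reduction of large supports to four points. The new step is to
reserve different values for these tasks, and to impose them on all supports at
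once by counting occurrences. The filler keeps them from interfering, which is
all that Case~3 has to check.

\item The result passes to $K=\{0,1\}$, i.e., to sets of propositional models, for
rules of the usual form: the variables stand for arbitrary sets, the terms are
Boolean, and the side conditions are equations or inequations between terms. Code
each of the four values by two bits. This turns a four-valued function set over
$I$ into a two-valued one over $I\times\{1,2\}$. The map
$X\mapsto X\times\{1,2\}$ is a Boolean embedding which preserves truth and falsity
of triples. So rules of this form which are valid for two values on all finite
domains are also valid for four values there. Any finite list of them thus accepts
the relation $R$ above, for large $n$, and is not a characterization.
\end{enumerate}

\end{document}
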